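\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\al}{\alpha_n}
\newcommand{\eps}{\epsilon}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hTe}{\widehat{\Theta}}
\newcommand{\hPi}{\widehat{\Pi}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\Large\bf A short proof of the error bound for spectral clustering\\
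in the dynamic stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pensky and Zhang bounded the error of spectral clustering applied to a
kernel-smoothed sequence of adjacency matrices in a Dynamic Stochastic Block
Model. We give a short, self-contained proof of their theorem. The main step is
a spectral norm bound, with no logarithmic loss, for a weighted sum of sparse
adjacency matrices. We obtain it from an expansion in the biased Fourier basis,
one application of the Cauchy--Schwarz inequality, and the fact that the
degrees of a graph with $p$ edges add up to at most $2p$. The proof needs no
nets, discrepancy estimates, counting of walks, symmetrization or tail bounds
for degrees. It also removes a smallness condition from the theorem and
identifies a degenerate case in which the printed statement fails.

\vspace{2mm}
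{\bf AMS Subject Classification}: Primary: 62H30. Secondary: 60B20, 05C80.
\end{abstract}


\section{Introduction}

Social and biological networks are often recorded repeatedly, and their
community structure tends to change slowly. Pooling nearby snapshots should
then reveal the communities more accurately than a single snapshot does.

The Dynamic Stochastic Block Model (DSBM) makes this precise. One observes
symmetric adjacency matrices $A_1,\ldots,A_T$ on $n\ge2$ nodes. The entries
$A_t(i,j)$, $i<j$, $1\le t\le T$, are independent Bernoulli variables with
means $P_t(i,j)$, where
\begin{equation}\label{eq:model}
P_t=\Theta_tB_t\Theta_t^T .
\end{equation}
Here $B_t$ is a symmetric $K\times K$ matrix of probabilities, and the columns
of $\Theta_t$ are the indicators of nonempty classes $G_{t,1},\ldots,G_{t,K}$
that partition the nodes. Pensky and Zhang \cite{PZ} smooth the $A_t$ in time
and apply spectral clustering to the result. Their main theorem
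\cite[Theorem~1]{PZ} bounds the clustering error when the expected degrees are
at least of order $\log n$. Our objective is to prove this theorem as simply
as possible.

The difficulty lies in the spectral norm of the noise, for which the matrix
Bernstein inequality loses a logarithmic factor. We know three ways to avoid
the loss. The first goes back to Friedman, Kahn and Szemer\'edi \cite{FKS} and
was developed by Feige and Ofek \cite{FO} and by Lei and Rinaldo \cite{LR}.
One discretizes the sphere, separates light and heavy pairs, proves a degree
bound and a discrepancy property, and sums over dyadic scales. This is the
route of \cite{PZ}, and of Keriven and Vaiter \cite{KV}, who treat sparser
networks with constant $B_t$.

The second is the moment comparison of Bandeira and van Handel \cite{BvH}. It
sorts closed walks by shape and compares them with the walks of a smaller
Wigner matrix, whose norm is estimated separately. To apply it to a sum of
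sparse matrices, one can symmetrize, condition on the graphs, and bound the
largest degree.

The third is recent and is the closest to our argument. It regards a random
matrix as a multiplication operator on vector-valued polynomials of low degree,
and splits that operator into parts that raise and lower the degree. Bandeira,
Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} develop this method for
Gaussian series, and announce Bernstein-type inequalities as future work.
Heidary \cite{Hei} uses an operator model of this kind for sparse subspace
embeddings. Meller \cite{Mel}, extending an argument of Fang \cite{Fang} for
Rademacher entries, treats independent entries with regularly growing moments.
He finishes with a net and a hypercontractive inequality on small blocks.
Sparse Bernoulli entries are not Gaussian and do not have uniformly regular
moments, so the norm bounds of \cite{BKNPW,Mel} still require a reduction such
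as the one just described.

We take the operator viewpoint from these papers. Our contribution is to show
that, applied directly to the Bernoulli variables, it makes both the reduction
and the auxiliary estimates unnecessary. The basis functions are indexed by
multigraphs with at most $p$ edges. The raising part of the operator is
controlled by the sum of the degrees of such a multigraph, and the part that
preserves the degree by its number of edges. This gives Lemma~\ref{lem:moment}
in under a page. Up to constants, the resulting norm bound is known; the point
is its proof. We also treat the $k$-means step by a short computation with
projections, which needs no smallness condition. Apart from textbook facts
(the Cauchy--Schwarz and Markov inequalities, Taylor's formula and the
Courant--Fischer principle), everything used is proved here.

Three details of the printed theorem need care: the form of its second
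inequality, the diagonal of $A_t$, and the adaptive window when $T$ is
superpolynomial in $n$. They are explained in
Remarks~\ref{rem:second}--\ref{rem:long}.

Section~\ref{sec:not} fixes the notation and assumptions.
Section~\ref{sec:spec} reduces clustering to estimation in the spectral norm,
and Section~\ref{sec:est} bounds the estimation error. The theorem is stated in
Section~\ref{sec:main} and followed by a discussion in Section~\ref{sec:disc}.
All proofs are in the Appendix.


\section{Notations and assumptions}\label{sec:not}

We write $|x|$ for the Euclidean norm of a vector, and $\|Q\|$, $\|Q\|_F$,
$\|Q\|_\infty$, $\|Q\|_0$ for the spectral norm, the Frobenius norm, the
largest absolute entry and the number of nonzero entries of a matrix. The
diagonal part of $Q$ is $\diag Q$. Let $\calM_{n,K}$ be the set of
$n\times K$ zero-one matrices with a single one in each row. Let $n_{\min}$
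and $n_{\max}$ be the smallest and the largest of the class sizes $|G_{t,k}|$.

As in \cite{PZ}, we suppose that, for constants $C_\alpha\ge1$ and $c_0>0$,
\begin{equation}\label{eq:alpha}
C_\alpha^{-1}\al\le\|B_t\|_\infty\le C_\alpha\al,
\qquad C_\alpha\,n\al\ge c_0\log n .
\end{equation}
Put $H_t=B_t/\al$. Let $\beta>0$, and let $l$ be the largest integer below
$\beta$.

\medskip\noindent
{\bf (A1).} Each entry of $H_t$ has the form $f(t/T)$, where $f$ is $l$ times
differentiable on $[0,1]$ and $|f^{(l)}(x)-f^{(l)}(y)|\le L|x-y|^{\beta-l}$.

\medskip\noindent
{\bf (A2).} The matrices $\Theta_t$ and $\Theta_{t+1}$ differ in at most $s$
rows.

\medskip\noindent
{\bf (A3).} The eigenvalues of every $H_t$ lie in
$[C_\lambda^{-1},C_\lambda]$, where $C_\lambda\ge1$.

\medskip
We allow two conventions for the diagonal. With {\it random loops}, the
$A_t(i,i)$ are further independent Bernoulli variables with means $P_t(i,i)$.
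With a {\it constant diagonal}, $A_t(i,i)=a$ for all $i$ and $t$; the value in
\cite{PZ} is $a=10$. The estimators below are weighted sums of the $A_t$ with
total weight one. Hence $a$ affects neither their ordered eigenvectors nor
their differences, and we take $a=0$. Thus
\[
M_t:=\EE A_t=P_t\quad\text{or}\quad M_t=P_t-\diag P_t ,
\]
according to the convention.

For an estimate $\hTe_t\in\calM_{n,K}$, the errors studied in \cite{PZ} are
\[
R_t=\min_J\frac{\|\hTe_tJ-\Theta_t\|_0}{n},\qquad
\tilde R_t=\min_J\max_k\frac{\|(\hTe_tJ-\Theta_t)_{G_{t,k},*}\|_0}{|G_{t,k}|},
\]
where $J$ runs over permutation matrices and the subscript selects the rows in
$G_{t,k}$. Their maxima over $t$ are $R_{\max}$ and $\tilde R_{\max}$. We work
with the single quantity
\[
\calR_t=\min_\pi\sum_{k=1}^K\frac{|G_{t,k}\setminus\hG_{t,\pi(k)}|}{|G_{t,k}|}\le K,
\]
where $\hG_{t,1},\ldots,\hG_{t,K}$ are the estimated classes and $\pi$ runs
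over permutations. A misplaced node produces two nonzero entries, so
\begin{equation}\label{eq:errors}
\tilde R_t\le2\calR_t,\qquad R_t\le2\calR_t\,n_{\max}/n .
\end{equation}


\section{Spectral clustering and its error}\label{sec:spec}

Given a symmetric matrix $\hM$, let the columns of $\hU\in\RR^{n\times K}$ be
orthonormal eigenvectors for its $K$ largest eigenvalues. Spectral clustering
with tolerance $\eps\ge0$ returns any $\hTe\in\calM_{n,K}$ such that, for some
$\widehat Y\in\RR^{K\times K}$,
\begin{equation}\label{eq:kmeans}
\|\hTe\widehat Y-\hU\|_F^2\le(1+\eps)
\min_{\Theta\in\calM_{n,K},\ Y\in\RR^{K\times K}}\|\Theta Y-\hU\|_F^2 .
\end{equation}
The next statement is deterministic, and we drop the index $t$ in it.

\begin{lemma}\label{lem:cluster}
Let $\Pi$ be the orthogonal projection onto the column space of $\Theta$. Let
$M$ be a symmetric matrix that commutes with $\Pi$. Suppose that
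$x^TMx\ge\lambda|x|^2$ on the range of $\Pi$, where $\lambda>0$, and that
$x^TMx\le0$ on its kernel. Then spectral clustering of any symmetric $\hM$
satisfies
\[
\calR\le16(2+\eps)\,K\,\|\hM-M\|^2/\lambda^2 .
\]
\end{lemma}

This is a variant of the reduction in \cite{LR}. The first step of its proof is
the argument of Davis and Kahan \cite{DK}. The last step compares the
misclassification error with the $\chi^2$ distance between partitions, an idea
studied by Meil\u{a} \cite{Meila}.


\section{Estimation of the edge probability matrices}\label{sec:est}

\subsection{Construction of the estimator}

For an integer $0\le r\le T/2$, let the window $\calF=\calF_{t,r}$ be
$\{0,\ldots,r\}$ if $t\le r$, be $\{-r,\ldots,0\}$ if $t>T-r$, and be
$\{-r,\ldots,r\}$ otherwise. The kernel of \cite{PZ}, divided by $|\calF|$,
gives weights $w_u$, $u\in\calF$, with the following properties.

\medskip\noindent
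{\bf (A4).} $|w_u|\le W_{\max}/|\calF|$, \ $\sum_uw_u=1$, \ and
$\sum_uu^kw_u=0$ for $1\le k\le l$.

\medskip\noindent
The estimator and the smoothed probability matrix are
\[
\hP_{t,r}=\sum_{u\in\calF}w_uA_{t+u},\qquad
P_{t,r}=\sum_{u\in\calF}w_uP_{t+u}.
\]

\subsection{Estimation error}

The random part of the error is governed by the following lemma.

\begin{lemma}\label{lem:moment}
Let $A_1,\ldots,A_m$ be symmetric $n\times n$ matrices whose entries
$A_u(i,j)$, $i\le j$, $1\le u\le m$, are independent Bernoulli variables with
means at most $q$. Let $X=\sum_ub_u(A_u-\EE A_u)$, where $|b_u|\le1$. Then, for
every integer $p\ge1$,
\[
\EE\|X\|^{2p}\le n\,\big[\,9m(nq+2p)\,\big]^p .
\]
\end{lemma}

Fix $\tau>0$, and set
\begin{equation}\label{eq:Lambda}
v(r)=\sqrt{\frac{n\al}{\max(r,1)}},\qquad
\Lambda_0=9W_{\max}\sqrt{C_\alpha\Big(1+\frac{2(\tau+5)}{c_0}\Big)} .
\end{equation}
Let $\Lambda=\Lambda(\tau,c_0,C_\alpha,W_{\max})$ be any constant with
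$\Lambda\ge\Lambda_0$. The constant $C_{0,\tau}$ of \cite{PZ} is admissible,
since its explicit formula exceeds
$3072\,W_{\max}\sqrt{C_\alpha}\,\big(1+\sqrt{2(\tau+1)/c_0}\,\big)$.

Apply Lemma~\ref{lem:moment} with $m=|\calF|\ge r+1$, $b_u=mw_u/W_{\max}$,
$q=C_\alpha\al$ and $p=\lceil(\tau+3)\log n\rceil$. By \eqref{eq:alpha},
$p\le(\tau+5)\log n\le(\tau+5)nq/c_0$. Since $3e<9$, Markov's inequality gives
\begin{equation}\label{eq:noise}
\Pr\big\{\|\hP_{t,r}-\EE\hP_{t,r}\|>\Lambda v(r)\big\}
\le ne^{-2p}\le n^{-2\tau-5}.
\end{equation}
The bias is estimated as in \cite{PZ}; we include the short proof.

\begin{lemma}\label{lem:bias}
Under {\bf A1--A4},
\[
\|P_{t,r}-P_t\|\le W_{\max}\,\al\,
\Big(Ln\,(r/T)^\beta+3C_\lambda\sqrt{n_{\max}\,rs}\Big).
\]
\end{lemma}

\subsection{Oracle and adaptive estimation}

Two windows are considered in \cite{PZ}. The oracle window $r^*$ minimizes
$\|P_{t,r}-P_t\|+\Lambda v(r)$ over $0\le r\le T/2$. The adaptive window is
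given by the method of Lepskii \cite{Lep}:
\[
\hr=\max\big\{0\le r\le T/2:\ \|\hP_{t,r}-\hP_{t,\rho}\|\le4\Lambda v(\rho)
\ \text{ for all }\rho<r\big\}.
\]
The target rate is $\delta=\min(\delta_1,\delta_2)$, where
\[
\delta_1=\sqrt{n\al},\qquad
\delta_2=\Big(\frac{(n\al)^{\beta+1}}{T^\beta}\Big)^{\frac1{2\beta+1}}
+\big(\al^3\,n\,n_{\max}\,s\big)^{1/4}.
\]
From now on, a {\it constant} depends only on
$\tau,c_0,W_{\max},\beta,L,C_\alpha$ and $C_\lambda$.

\begin{lemma}\label{lem:window}
Assume \eqref{eq:alpha} and {\bf A1--A4}, and let
$N=\lfloor n^{\tau+5}\rfloor$. There are a constant $C_v$ and a nonrandom
integer $r_0\in[0,T/2]$ with $v(r_0)\le C_v\delta$ such that, for each $t$,
with probability at least $1-3n^{-\tau}$,
\[
\|\hP_{t,r^*}-M_t\|\le3\Lambda\,v(r_0),\qquad
\|\hP_{t,\hr}-M_t\|\le6\Lambda\,v\big(\min(r_0,N)\big).
\]
\end{lemma}


\section{The clustering error}\label{sec:main}

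One degenerate case has to be excluded, because the conclusion is false there
(Remark~\ref{rem:diag}).

\medskip\noindent
{\bf (A5).} If the diagonal is constant, then $n_{\min}\ge2C_\lambda^2$ or
$\delta\ge\al/C_\alpha$.

\medskip\noindent
This is no restriction with random loops. Nor is it a restriction when
$s\ge1$, since then $\delta\ge\min(\al^{1/2},\al^{3/4})$, and $\al\le C_\alpha$
by \eqref{eq:alpha}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:alpha} and {\bf A1--A5}, and let $\tau>0$. Let $\hTe_t$ be
obtained by spectral clustering of $\hP_{t,r}$ with tolerance $\eps$. There are
constants $C_R$ and $C_1$ such that the following statements hold with
\[
\calB=C_R\,(2+\eps)\,\frac{K\min(\delta_1^2,\delta_2^2)}{\al^2\,n_{\min}^2}.
\]
\begin{enumerate}
\item[(i)] Let $r=r^*$. For any $T$ and each $t$, with probability at least
$1-4n^{-\tau}$,
\begin{equation}\label{eq:main}
\tilde R_t\le\calB,\qquad R_t\le\calB\,n_{\max}/n .
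\end{equation}
\item[(ii)] The same is true for $r=\hr$, provided that either
$T\le n^{\tau+5}$ or $n^{\tau+1}>C_1(2+\eps)$.
\item[(iii)] If $T\le n^{\tau_1}$, then for either window, with probability at
least $1-4n^{-(\tau-\tau_1)}$,
\[
\tilde R_{\max}\le\calB,\qquad R_{\max}\le\calB\,n_{\max}/n .
\]
\end{enumerate}
\end{theorem}

The proof of Theorem~1 in \cite{PZ} uses the oracle window, so parts (i) and
(iii) are that theorem. Parts (ii) and (iii) give the adaptive version stated
alongside it.

\begin{remark}[\bf The second inequality]\label{rem:second}
In \cite{PZ} the second bound in \eqref{eq:main} is printed as
$R_t\le\tilde R_t\,n_{\max}/n$, under the condition $\calB\le1$. It has to be
read with $\calB$ in place of $\tilde R_t$, as in Lemma~1 of \cite{PZ}, from
which it is derived. Taken literally, it fails as soon as two equal classes
contain one misplaced node each: then $R_t=4/n$, while
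$\tilde R_t\,n_{\max}/n=2/n$. The same applies to $R_{\max}$. We do not need
the condition $\calB\le1$.
\end{remark}

\begin{remark}[\bf Constant diagonal]\label{rem:diag}
The argument of \cite{PZ} centers $\hP_{t,r}$ at $P_{t,r}$, which is exact only
with random loops. With a constant diagonal, {\bf A5} cannot be dropped. Take
$n=4$, $\al=1$, $\beta=1$, equal weights, the fixed classes
$\{1\},\{2\},\{3,4\}$, and
\[
B_t\equiv\frac14\begin{pmatrix}3&2&0\\2&3&0\\0&0&1\end{pmatrix}.
\]
The matrix $M_t$ has eigenvalues $\pm\frac12,\pm\frac14$. The eigenvectors of
the largest three span the indicators of $\{1,2\},\{3\},\{4\}$. The bias is
zero, so $r^*=\lfloor T/2\rfloor$ and $\hP_{t,r^*}\to M_t$ in probability as
$T\to\infty$. The $k$-means cost of the wrong partition $\{1,2\},\{3\},\{4\}$
therefore tends to zero, while all other costs stay bounded away from zero.
That partition is returned with probability tending to one, although
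$\calB\to0$.
\end{remark}

\begin{remark}[\bf Very long records]\label{rem:long}
The rule defining $\hr$ compares many windows, so the noise must be controlled
for all of them at once. This point is not addressed in \cite{PZ}, and it is
the source of the condition in (ii). For fixed constants and $\eps$, the
condition holds for every $T$ once $n$ is large enough. It holds for all
$n\ge2$ if the threshold may depend on $C_\lambda$ and $\eps$. Indeed, the
proof gives $C_1=4608\,\Lambda^2C_\lambda^2C_\alpha/(c_0\log2)$, which is
linear in $\tau$ when $\Lambda=\Lambda_0$, so it suffices to increase $\tau$.
\end{remark}


\section{Discussion}\label{sec:disc}

All the probability in the proof is contained in Lemma~\ref{lem:moment}. The
absence of a logarithmic loss can be seen in one line of its proof, inequality
\eqref{eq:key}. The Cauchy--Schwarz inequality charges a node its degree in a
multigraph with at most $p$ edges. Bounding each degree by $p$ would replace
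$nq$ with $p\,nq$ and lose a factor $\sqrt{\log n}$ in the norm. Summing the
degrees first gives $nq+2p$, which is of order $nq$ as soon as the expected
degree bound $nq$ is at least of order $\log n$.

We have not considered the estimation of $K$ in \cite{PZ}, nor the sparser
regime of \cite{KV}. Neither is part of the theorem proved here.


\section{Appendix: proofs of the statements}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cluster}]
Let $\Delta=\|\hM-M\|$. Since $\calR\le K$, we may assume
$\Delta\le\lambda/2$. By the Courant--Fischer principle applied to the range of
$\Pi$, the $K$ largest eigenvalues of $\hM$ are at least $\lambda/2$. Let $x$
be a column of $\hU$ with eigenvalue $\mu$, and let $y=(I-\Pi)x$. Then
\[
\Delta|y|\ge y^T(\hM-M)x=\mu|y|^2-y^TMy\ge\lambda|y|^2/2 .
\]
Hence $\eta:=\|(I-\Pi)\hU\|_F^2\le4K\Delta^2/\lambda^2$.

Let $\hPi=\hU\hU^T$, and let $Q$ be the orthogonal projection onto the column
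space of $\hTe$. The true partition competes in \eqref{eq:kmeans}, so
$\|(I-Q)\hPi\|_F^2\le(1+\eps)\eta$. Also
$\|(I-\hPi)\Pi\|_F^2=K-\tr(\Pi\hPi)=\eta$. Writing
$\Pi=\hPi\Pi+(I-\hPi)\Pi$, we obtain
\[
\gamma:=K-\tr(\Pi Q)=\|(I-Q)\Pi\|_F^2\le2(1+\eps)\eta+2\eta=2(2+\eps)\eta .
\]

It remains to show that $\calR\le2\gamma$. Put $z_{kj}=|G_k\cap\hG_j|/|G_k|$,
so that $\sum_jz_{kj}=1$. For each $j$, choose $k(j)$ maximizing $z_{kj}$. With
empty estimated classes contributing zero,
\[
K-\gamma=\tr(\Pi Q)=\sum_j\sum_kz_{kj}\,\frac{|G_k\cap\hG_j|}{|\hG_j|}
\le\sum_jz_{k(j),j}.
\]
The terms with a given value of $k(j)$ add up to at most one, so $k(j)$ takes
at least $K-\gamma$ distinct values. Keep one index $j$ for each value. This
discards at most $\gamma$ terms, each at most one, and leaves a partial
matching of weight at least $K-2\gamma$. Extend it to a permutation $\pi$. Then
$\calR\le\sum_k(1-z_{k,\pi(k)})\le2\gamma$.
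\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:moment}]
Regard each triple $e=(u,i,j)$, $i\le j$, as an edge joining $i$ and $j$. Any
two nodes are joined by at most $m$ edges. Write $A_e=A_u(i,j)$, $b_e=b_u$,
$\mu_e=\EE A_e$ and $\sigma_e^2=\mu_e(1-\mu_e)\le\min(q,1)$. Discard the edges
with $\sigma_e=0$. Let $J_e$ be the matrix with ones at $(i,j)$ and $(j,i)$ and
zeros elsewhere, so that $X=\sum_eb_e(A_e-\mu_e)J_e$.

For a set $S$ of edges, let $\chi_S=\prod_{e\in S}(A_e-\mu_e)/\sigma_e$. These
variables are orthonormal by independence. Since
$(A_e-\mu_e)^2=\sigma_e^2+(1-2\mu_e)(A_e-\mu_e)$,
\begin{equation}\label{eq:mult}
(A_e-\mu_e)\,\chi_S=
\begin{cases}
\sigma_e\,\chi_{S\cup e},& e\notin S,\\
\sigma_e\,\chi_{S\setminus e}+(1-2\mu_e)\,\chi_S,& e\in S.
\end{cases}
\end{equation}
Let $\calV_k$ be the space of random vectors $f=\sum_{|S|\le k}f_S\chi_S$ with
coefficients $f_S\in\RR^n$ and norm $\|f\|^2=\EE|f|^2=\sum_S|f_S|^2$. Define
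two operators on $\calV_p$ by
\[
(\calC f)_S=\sum_{e\in S}b_e\sigma_eJ_e\,f_{S\setminus e},\qquad
(\calD f)_S=\Big(\sum_{e\in S}b_e(1-2\mu_e)J_e\Big)f_S,\qquad |S|\le p .
\]
By \eqref{eq:mult}, multiplication by $X$ maps $\calV_{k-1}$ into $\calV_k$,
and it coincides with $\calC+\calC^*+\calD$ on $\calV_{p-1}$.

The matrix in the definition of $(\calD f)_S$ has entries of absolute value at
most $m$, and these absolute values add up to at most $2p$. Its squared
Frobenius norm is therefore at most $2mp$, and $\|\calD\|^2\le2mp$.

To bound $\calC$, let $d_S(i)$ be the number of edges of $S$ at node $i$. The
$i$-th coordinate of $(\calC f)_S$ is a sum of $d_S(i)$ terms. By the
Cauchy--Schwarz inequality,
\[
(\calC f)_S(i)^2\le d_S(i)\sum_j\ \sum_{e\in S\text{ joining }i,j}
\sigma_e^2\,f_{S\setminus e}(j)^2 .
\]
Sum over $S$ and $i$, and substitute $S'=S\setminus e$, so that
$d_S(i)=1+d_{S'}(i)$. The total coefficient of $f_{S'}(j)^2$ is at most
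\begin{equation}\label{eq:key}
\sum_{i=1}^n\ \sum_{e\text{ joining }i,j}\sigma_e^2\,\big(1+d_{S'}(i)\big)
\le m\sum_{i=1}^n\big(q+d_{S'}(i)\big)\le m(nq+2p).
\end{equation}
Thus $\|\calC^*\|^2=\|\calC\|^2\le m(nq+2p)$, and
\[
\|Xf\|\le3\sqrt{m(nq+2p)}\ \|f\|\qquad\text{for all }f\in\calV_{p-1}.
\]
Apply this $p$ times, starting from a coordinate vector
$\mathbf e_i\in\calV_0$. We get $\EE|X^p\mathbf e_i|^2\le[9m(nq+2p)]^p$. The
lemma follows, because $\|X\|^{2p}\le\tr X^{2p}=\sum_i|X^p\mathbf e_i|^2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:bias}]
Write
\[
P_{t,r}-P_t=\sum_uw_u\big(P_{t+u}-\Theta_tB_{t+u}\Theta_t^T\big)
+\Theta_t\Big(\sum_uw_uB_{t+u}-B_t\Big)\Theta_t^T ,
\]
and note that $\sum_u|w_u|\le W_{\max}$. By {\bf A2},
$\|\Theta_{t+u}-\Theta_t\|_F\le\sqrt{2rs}$. Every membership matrix has norm at
most $\sqrt{n_{\max}}$, and $\|B_{t+u}\|\le C_\lambda\al$. Hence each
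difference in the first sum has norm at most
$2C_\lambda\al\sqrt{2n_{\max}rs}$.

By {\bf A1}, $f((t+u)/T)$ differs from its Taylor polynomial of degree $l$ at
$t/T$ by at most $L(r/T)^\beta$. By {\bf A4}, the weighted sum of this
polynomial equals $f(t/T)$. So the last term has entries of absolute value at
most $W_{\max}\al L(r/T)^\beta$, and its norm is at most $n$ times as large.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:window}]
Put
\[
x_1=\Big(\frac{T^{2\beta}}{n\al}\Big)^{\frac1{2\beta+1}},\qquad
x_2=\Big(\frac{n}{\al n_{\max}s}\Big)^{1/2},\qquad
r_0=\lfloor c\min(x_1,x_2)\rfloor ,
\]
with $x_2=\infty$ if $s=0$. By \eqref{eq:alpha}, $x_1/T$ is bounded by a
constant. So we can choose a constant $c\in(0,1]$ with $r_0\le T/2$ and
$Lc^{\beta+1/2}+3C_\lambda c\le1/2$. We have
$\delta_2=\sqrt{n\al/x_1}+\sqrt{n\al/x_2}$ and
$\max(r_0,1)\ge c\min(x_1,x_2)/2$. Together with $v(r_0)\le\delta_1$, this
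gives $v(r_0)\le\sqrt{2/c}\ \delta$. For $0\le r\le r_0$,
Lemma~\ref{lem:bias} reads
\begin{equation}\label{eq:smallbias}
\|P_{t,r}-P_t\|\le
W_{\max}\Big(L\,(r/x_1)^{\beta+1/2}+3C_\lambda\,r/x_2\Big)v(r)
\le\Lambda v(r)/2 .
\end{equation}

Let $r_1=\min(r_0,N)$. Apply \eqref{eq:noise} to the windows $0,\ldots,r_1$
and $r^*$, of which there are at most $3n^{\tau+5}$. Since
$\|Z-\diag Z\|\le2\|Z\|$ for any $Z$, in either convention we have, with
probability at least $1-3n^{-\tau}$,
\[
\|\hP_{t,r}-M_t\|\le\Lambda v(r)+2\|P_{t,r}-P_t\|
\qquad\text{for }r\le r_1\text{ and for }r=r^*.
\]
For $r=r^*$, minimality and \eqref{eq:smallbias} bound the right side by
$2\big(\Lambda v(r_0)+\|P_{t,r_0}-P_t\|\big)\le3\Lambda v(r_0)$. For
$r\le r_1$, it is at most $2\Lambda v(r)$. As $v$ is nonincreasing, it follows
that $\|\hP_{t,r_1}-\hP_{t,\rho}\|\le4\Lambda v(\rho)$ for all $\rho<r_1$.
Hence $\hr\ge r_1$, and the definition of $\hr$ gives
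\[
\|\hP_{t,\hr}-M_t\|\le\|\hP_{t,\hr}-\hP_{t,r_1}\|+\|\hP_{t,r_1}-M_t\|
\le6\Lambda v(r_1).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
By \eqref{eq:errors}, for (i) and (ii) it suffices to show that
$\calR_t\le\calB/2$. If the diagonal is constant and $n_{\min}<2C_\lambda^2$,
then {\bf A5} gives
\[
\calR_t\le K\le4C_\lambda^4C_\alpha^2\,K\delta^2/(\al n_{\min})^2 ,
\]
and we are done. We now exclude this case.

Let $\Pi$ be the orthogonal projection onto the column space of $\Theta_t$. The
matrix $P_t$ vanishes on the kernel of $\Pi$. On the range of $\Pi$ we have
$|\Theta_t^Tx|^2\ge n_{\min}|x|^2$, so
$x^TP_tx\ge C_\lambda^{-1}\al n_{\min}|x|^2$ by {\bf A3}. The matrix
$\diag P_t$ has diagonal entries in $[0,C_\lambda\al]$. They are constant on
classes, so $\diag P_t$ commutes with $\Pi$. In either convention, $M_t$
therefore satisfies the hypotheses of Lemma~\ref{lem:cluster} with
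$\lambda=\al n_{\min}/(2C_\lambda)$, and
\begin{equation}\label{eq:final}
\calR_t\le64\,C_\lambda^2\,(2+\eps)\,
\frac{K\,\|\hP_{t,r}-M_t\|^2}{\al^2\,n_{\min}^2}.
\end{equation}

Work on the event of Lemma~\ref{lem:window}. If $r=r^*$, or if $r=\hr$ and
$r_0\le N$, then $\|\hP_{t,r}-M_t\|\le6\Lambda C_v\delta$, and
\eqref{eq:final} is the required bound. This proves (i), and also (ii) when
$r_0\le N$, which is the case whenever $T\le n^{\tau+5}$.

Suppose that $r=\hr$ and $r_0>N$. Then
$\|\hP_{t,\hr}-M_t\|^2\le72\Lambda^2\al n^{-\tau-4}$. Since $K\le n$ and
$1/\al\le C_\alpha n/(c_0\log2)$, inequality \eqref{eq:final} yields
\[
\calR_t\le C_1(2+\eps)\,n^{-\tau-2},\qquad
C_1=4608\,\Lambda^2C_\lambda^2C_\alpha/(c_0\log2).
\]
If $n^{\tau+1}>C_1(2+\eps)$, this is less than $1/n$. A single misplaced node
contributes at least $1/n$, so $\calR_t=0$. This completes (ii).

Part (iii) is vacuous if $\tau_1\ge\tau$. Otherwise $T\le n^{\tau+5}$, and it
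follows from (i) and (ii) by a union bound over $t$.
\end{proof}


\begin{thebibliography}{99}

\bibitem{BKNPW}
A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang.
Matrix concentration and equivalent operators on Fock spaces.
arXiv:2610.01982, 2026.

\bibitem{BvH}
A.~S. Bandeira and R.~van Handel.
Sharp nonasymptotic bounds on the norm of random matrices with independent
entries. {\it Ann. Probab.}, 44:2479--2506, 2016.

\bibitem{DK}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation.~III.
{\it SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem{Fang}
Y.~Fang.
Dimension-free spectral norm bound for weighted Rademacher matrices.
Preprint, Hexagon 2611.01405v1, 2026. Cited as described in \cite{Mel}.

\bibitem{FO}
U.~Feige and E.~Ofek.
Spectral techniques applied to sparse random graphs.
{\it Random Structures Algorithms}, 27:251--275, 2005.

\bibitem{FKS}
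J.~Friedman, J.~Kahn and E.~Szemer\'edi.
On the second eigenvalue in random regular graphs.
In {\it Proc. 21st ACM Symposium on Theory of Computing}, 587--598, 1989.

\bibitem{Hei}
D.~Heidary.
SparseStack is an optimal oblivious subspace embedding.
arXiv:2609.02978, 2026.

\bibitem{KV}
N.~Keriven and S.~Vaiter.
Sparse and smooth: improved guarantees for spectral clustering in the dynamic
stochastic block model. arXiv:2002.02892, 2020.

\bibitem{LR}
J.~Lei and A.~Rinaldo.
Consistency of spectral clustering in stochastic block models.
{\it Ann. Statist.}, 43:215--237, 2015.

\bibitem{Lep}
O.~V. Lepskii.
Asymptotically minimax adaptive estimation.~I.
{\it Theory Probab. Appl.}, 36:682--697, 1991.

\bibitem{Meila}
M.~Meil\u{a}.
Local equivalences of distances between clusterings---a geometric perspective.
{\it Machine Learning}, 86:369--389, 2012.

\bibitem{Mel}
R.~Meller.
Two-sided estimates for the spectral norm of matrices with independent entries.
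arXiv:2612.28522, 2026.

\bibitem{PZ}
M.~Pensky and T.~Zhang.
Spectral clustering in the dynamic stochastic block model.
arXiv:1705.01204, 2017. All references are to this version.

\end{thebibliography}

\end{document}
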